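# Certifying a Finite Binary Sequence from Half-Space Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A sample of $T$ random vertices is drawn from the positive half-space of a sequence $w^*\in\{-1,1\}^n$. We ask for the size $\kappa$ of the smallest subsample that is consistent with no other binary sequence. It is shown that
$$\kappa=(1+o(1))\,\frac{n}{\sqrt{\log_2(T/n)}}$$
with high probability whenever $T/n\to\infty$ and $\log T=o(\log^2n)$, a range that includes every superlinear polynomial sample size. Below this threshold information accumulates quadratically: the best subsample of size $\beta\kappa$ leaves $2^{(1-\beta^2+o(1))n}$ candidates. Every subsample of that size is also consistent with a sequence almost orthogonal to $w^*$. For larger samples, up to exponential size, $\kappa$ is determined to within a factor $O(\log^2n)$.

## 1. A Problem in Teaching

Let $\mathbb B=\{-1,1\}$ and fix a target binary perceptron $w^*\in\mathbb B^n$. Following Fang and Venkatesh [5], draw examples $u^{(1)},\dots,u^{(T)}$ independently and uniformly from $\{u\in\mathbb B^n:\langle w^*,u\rangle\ge0\}$. A hypothesis $w\in\mathbb B^n$ is *consistent* on a subsample if its inner product with each member is nonnegative. A subsample is a *certificate* if $w^*$ is the only consistent hypothesis. Let $\kappa$ be the least size of a certificate. Let $N_k$ be the least number of consistent hypotheses left by a subsample of size $k$.

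Fang and Venkatesh recall the theorem of Lyuu and Rivin [10] that $1.45n$ random examples form a certificate; the threshold predicted by Györgyi [8] is $1.245n$. Their own batch algorithms read on the order of $n\log n$ examples at a time. Once such a sample has been read, how much of it must be kept in order to prove that the answer is right?

The examples in a fixed initial segment give $\kappa=O(n)$. In the other direction, for odd $n$ the sample can be generated by reflecting $T$ uniform vertices that do not depend on $w^*$. A certificate is then a list of positions and signs that determines $w^*$, and counting such lists gives a lower bound of about $n/\log_2(T/n)$. We show that the answer is the geometric mean of this quantity and $n$, namely
$$k_*=\frac{n}{\sqrt{\log_2(T/n)}},$$
provided that
$$T/n\to\infty,\qquad \log T=o(\log^2n).\tag{1}$$
Since $T/n$ may diverge arbitrarily slowly, this also covers $T=\alpha n$ with $n\to\infty$ followed by $\alpha\to\infty$. Table 1 lists the results.

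| Sample size | Quantity | Value | Theorems |
|---|---|---|---|
| as in (1) | $\kappa$ | $(1+o(1))k_*$ | 1, 2 |
| as in (1) | $\log_2N_k$ for $k\sim\beta k_*$, $0<\beta<1$ | $(1-\beta^2+o(1))n$ | 1, 2 |
| $\log^2n\le\log T\le n$ | $\kappa$ | $\Omega(n/\log T)$ and $O(n\log^2n/\log T)$ | 3 |

*Table 1: Each estimate holds with probability tending to one (w.h.p.).*

A certificate is a teaching set, in the sense of Goldman and Kearns [7], that must be taken from a random pool. The closest earlier work is that of Cui, Saglietti and Zdeborová [4]. For real weights, Gaussian examples, and $k$ and $T$ both proportional to $n$, they compute the smallest version-space volume by the non-rigorous replica method. They find that a selected example can carry more than one bit. Ma et al. [11] prove that selection improves the error rates of two one-dimensional learners. For binary weights we know of no earlier bound of the form $\kappa=o(n)$ in the range (1), and of no lower bound beyond counting.

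**Conventions.** By symmetry we take $w^*=\mathbf 1$. Logarithms are natural unless marked, and $c,C$ are positive absolute constants. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

In Sections 2 and 3 we assume (1), fix $\beta>0$, take $k\sim\beta k_*$, and put
$$L=\log(T/n),\qquad K=n/k,\qquad \sigma=e^{-L/K}.$$
Both $K$ and $\log(1/\sigma)$ are of order $\sqrt L$. Thus $K\to\infty$ and
$$\sigma^k=2^{-(\beta^2+o(1))n},\qquad \sigma^{-n}=e^{kL}=e^{O(Kn)},\qquad \sigma=n^{-o(1)},\qquad K=\sigma^{-o(1)}.\tag{2}$$

We use three standard facts.

**(F1)** A uniform sign matrix with at most $n$ rows and columns has norm greater than $t\sqrt n$ with probability at most $e^{-ct^2n}$, for $t\ge C$ [16].

**(F2)** If $\xi$ has independent $\pm1$ entries with means in $[-\frac12,\frac12]$, then $\langle a,\xi\rangle$ falls in a given interval of length $h$ with probability at most $C(h+\|a\|_\infty)/|a|$. This follows from the Berry–Esseen theorem.

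**(F3)** If a subset of $\mathbb B^N$ has uniform measure $p$, then a uniform point is at Hamming distance at least $\rho$ from it with probability at most $p^{-1}e^{-\rho^2/(4N)}$ [14].

## 2. Balanced Subsamples

Suppose that some positive examples nearly sum to zero. Their inner products with a consistent hypothesis are nonnegative and have a small total, so almost all of them are small. Each half-space then acts as a thin slab. We construct an idealised family of this kind, and then show that most of such a family occurs in the sample.

Fix $\varepsilon\in(0,1)$ and put $s=\sigma^{1-\varepsilon}$. Let $\lambda$ be the uniform law on the slab $\{u\in\mathbb B^n:0\le\langle u,\mathbf 1\rangle\le s\sqrt n\}$. The slab contains a fraction at least $cs$ of the cube.

**Algorithm B** (*Balanced matrix*). The output is a random $k\times n$ matrix $U$ whose rows $u_1,\dots,u_k$ lie in the slab.

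**B1.** [Balance the columns.] Form a $k\times n$ matrix $V$ with independent columns, each uniform among the sign vectors whose sum has absolute value at most $s\sqrt k$. Call its rows $v_j$, and put $z_j=\langle v_j,\mathbf 1\rangle$.

**B2.** [Draw margins.] Independently draw $\ell_1,\dots,\ell_k$, each distributed as $\langle u,\mathbf 1\rangle$ for $u\sim\lambda$.

**B3.** [Move the rows into the slab.] Obtain $u_j$ from $v_j$ by flipping $|\ell_j-z_j|/2$ entries so that $\langle u_j,\mathbf 1\rangle=\ell_j$. Choose these entries uniformly among those of the appropriate sign, independently for each $j$.

Let $\pi$ be the law of $U$. Step B1 conditions on an event of probability roughly $s^n$, and there are roughly $\sigma^{-n}$ subsamples from which to choose. This suggests that $s$ can be taken almost as small as $\sigma$, in which case the $k$ slabs should leave about $2^n\sigma^k$ hypotheses.

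**Theorem 1** *Assume (1). If $k\sim\beta k_*$ with $0<\beta<1$, then $N_k\le2^{(1-\beta^2+o(1))n}$ w.h.p. Moreover, $\kappa\le(1+o(1))k_*$ w.h.p.*

**Lemma 1** *For large $n$, any $i\ge s^2k$ rows of $U$ have joint density at most $e^{(1-\varepsilon/3)iL}$ with respect to $\lambda^i$.*

*Proof.* Steps B2 and B3 act independently on the rows. By permutation symmetry they carry the uniform law on $\mathbb B^n$ to $\lambda$. It therefore suffices to bound the density of $i$ rows of $V$ with respect to the uniform law. Writing $S_j$ for a sum of $j$ uniform signs, this density is a product of $n$ factors of the form
$$\frac{\Pr\{|S_{k-i}+b|\le s\sqrt k\}}{\Pr\{|S_k|\le s\sqrt k\}}.$$
Each factor is at most $C/s$, and $(C/s)^n=e^{(1-\varepsilon+o(1))kL}$. This settles the case $i\ge(1-\varepsilon/2)k$.

For smaller $i$, let $g$ be standard normal. By Berry–Esseen the numerator is at most $(1-i/k)^{-1/2}\bigl(\Pr\{|g|\le s\}+C/\sqrt k\bigr)$. Hence each factor is at most $(1-i/k)^{-1/2}\bigl(1+C/(s\sqrt k)\bigr)$. The product is at most $\exp(Ki/\varepsilon+n^{0.6})=e^{o(iL)}$, because $i\ge n^{1-o(1)}$ and $K=o(L)$. ∎

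The next proof adapts the planting argument of Mossel, Niles-Weed, Sun and Zadik [12].

**Lemma 2** *Let $W=(W_{jq})$ be a $k\times Q$ array of independent vectors of law $\lambda$, where $\log Q\sim L$. Then $W$ can be coupled with $U\sim\pi$ so that w.h.p. $u_j\in\{W_{j1},\dots,W_{jQ}\}$ for all but at most $s^2k$ indices $j$.*

*Proof.* Let $f=d\pi/d\lambda^k$. Independently draw $U^0\sim\pi$ and a uniform $\tau\in[Q]^k$. Form $W'$ by overwriting each $W_{j\tau_j}$ with row $j$ of $U^0$. For $\tau'\in[Q]^k$, let $W'_{\tau'}$ be the matrix with rows $W'_{j\tau'_j}$. The density of $W'$ with respect to the law of $W$ is
$$Z=Q^{-k}\sum_{\tau'}f(W'_{\tau'}).$$
In particular $\Pr\{Z\le1/n\}\le1/n$.

Now draw $\tau'$ with probability $Q^{-k}f(W'_{\tau'})/Z$. This is the conditional law of $\tau$ given $W'$, so $U=W'_{\tau'}$ has law $\pi$. Its row $j$ comes from $W$ whenever $\tau'_j\ne\tau_j$.

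Let $Z'$ be the part of $Z$ contributed by those $\tau'$ that agree with $\tau$ in at least $s^2k$ places. If the set of agreements is $I$, then $E[f(W'_{\tau'})\mid\tau,U^0]$ is the marginal density of the rows in $I$, evaluated at $U^0$. Lemma 1 gives
$$EZ'\le\sum_{i\ge s^2k}\binom kiQ^{-i}e^{(1-\varepsilon/3)iL}\le\sum_{i\ge s^2k}\bigl(es^{-2}e^{-\varepsilon L/4}\bigr)^i\le n^{-2}.$$
The probability of at least $s^2k$ agreements is therefore $E[Z'/Z]\le1/n+nEZ'\le2/n$. ∎

Call a hypothesis *remote* if its Hamming distances from $\mathbf 1$ and from $-\mathbf 1$ both exceed $n/K^6$.

**Lemma 3** *For $U\sim\pi$, w.h.p. at most $2^{(1-(1-\varepsilon)\beta^2+\varepsilon)n}$ remote hypotheses $w$ satisfy*
$$\langle u_j,w\rangle\ge0\quad\text{for all but at most }s^2k\text{ indices }j.\tag{3}$$

*Proof.* Both $V$ and $U$ have density at most $(C/s)^{n+k}=e^{O(Kn)}$ with respect to a uniform sign matrix. By (F1), w.h.p. $\|U\|,\|V\|\le K\sqrt n$. Each $v_j$ is uniform on $\mathbb B^n$, so w.h.p. all $|z_j|\le n^{0.6}$.

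Let $\Pi$ be the projection orthogonal to $\mathbf 1$, and condition on $V$ and the margins. If $|z_j|\le n^{0.6}$, Step B3 flips each eligible entry with probability $\theta_j=O(n^{-0.4})$. The conditional mean of $u_j$ is $(1-\theta_j)v_j\pm\theta_j\mathbf 1$. Hence
$$\Pi u_j=(1-\theta_j)\Pi v_j+\xi_j,\tag{4}$$
where the $\xi_j$ are conditionally independent and centred. By the covariance formula for sampling without replacement, each has covariance at most $Cn^{-0.4}I$.

*The rows nearly cancel.* By (4) and Chebyshev's inequality, w.h.p.
$$\Bigl|\Pi\sum_ju_j\Bigr|\le\Bigl|\sum_jv_j\Bigr|+\|V\|\,|\theta|+\Bigl|\sum_j\xi_j\Bigr|\le s\sqrt{kn}+CKn^{0.6}+n^{0.9}.$$
The component of $\sum_ju_j$ along $\mathbf 1$ has length at most $ks$. Thus $|\sum_ju_j|\le3s\sqrt{kn}$. Deleting at most $s^2k$ rows changes the sum by a vector of length at most $\|U\|s\sqrt k\le Ks\sqrt{kn}$.

It follows that, for every $w$ satisfying (3), the nonnegative numbers among the $\langle u_j,w\rangle$ total at most $2K^{3/2}ks\sqrt n$. With $h=K^3s\sqrt n$ we obtain
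$$|\langle u_j,w\rangle|\le h\quad\text{for all but at most }k/K\text{ indices }j.\tag{5}$$

*Few remote hypotheses satisfy (5).* Let $\mathcal F_j$ be generated by the column sums of $V$ together with $(v_l,\ell_l,u_l)_{l\le j}$. Given $\mathcal F_{j-1}$, the entries of $v_j$ are independent, with means
$$b_{ji}=\frac1{k-j+1}\sum_{l\ge j}V_{li}.$$
Consider only $j\le\lceil(1-1/K)k\rceil$, so that each average has at least $k/K$ terms. A column of $V$ has density at most $C/s$. Hoeffding's inequality therefore shows that w.h.p. all these $|b_{ji}|$ are at most $1/2$.

Fix a remote $w$. Then $|\Pi w|^2\ge n/K^6$ and $\|\Pi w\|_\infty\le2$. Let $E_j\in\mathcal F_j$ be the event that $\max_i|b_{ji}|\le1/2$, $|z_j|\le n^{0.6}$ and $|\langle u_j,w\rangle|\le h$. By (4),
$$\langle u_j,w\rangle=\ell_j\langle\mathbf 1,w\rangle/n+(1-\theta_j)\langle v_j,\Pi w\rangle+\langle\xi_j,w\rangle.$$
So on $E_j$, either $|\langle\xi_j,w\rangle|>h$ or $|\langle v_j,\Pi w\rangle|\le6h$. Chebyshev's inequality and (F2) give
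$$\Pr\{E_j\mid\mathcal F_{j-1}\}\le Cn^{0.6}/h^2+Ch/|\Pi w|\le CK^6s.$$

Outside the exceptional events above, none of which depends on $w$, property (5) forces at least $(1-2/K)k$ of the $E_j$ to occur. By (2), the probability that so many occur is at most
$$2^k(CK^6s)^{(1-2/K)k}=2^{-((1-\varepsilon)\beta^2-o(1))n}.$$
Sum over $w$ and apply Markov's inequality. ∎

*Proof of Theorem 1.* W.h.p. at least $csT$ examples lie in the slab. Given their positions, they are independent with law $\lambda$. Arrange them in an array with $Q=\lfloor csT/k\rfloor$, so that $\log Q\sim L$. Lemmas 2 and 3 produce a subsample of size at most $k$ on which at most $2^{(1-(1-\varepsilon)\beta^2+\varepsilon)n}$ remote hypotheses are consistent. There are at most $\exp(CnK^{-6}\log K)=2^{o(n)}$ other hypotheses. Since $\varepsilon$ is arbitrary, the first assertion follows.

Now take any $\beta>1$, and take $\varepsilon$ so small that no remote hypothesis survives. We claim that the first $\lceil n/K^2\rceil=o(k)$ examples eliminate all the non-remote hypotheses other than $\mathbf 1$.

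Let $w$ be at distance $d\ge1$ from $\mathbf 1$. For a uniform vertex, let $X$ and $Y$ be its sums over the coordinates where $w$ is $+1$ and $-1$ respectively. The vertex is a positive example misclassified by $w$ exactly when $-Y\le X<Y$. We have $\Pr\{Y\ge\sqrt d/2\}\ge c$, and $\Pr\{-y\le X<y\}\ge c\min(1,y/\sqrt n)$ for integers $y\ge1$. Hence
$$\Pr\{\langle w,u^{(1)}\rangle<0\}\ge c\sqrt{d/n}.\tag{6}$$
Thus $w$ survives the added examples with probability at most $\exp(-c\sqrt{dn}/K^2)$.

For $d\le n/K^6$ we have $\log\binom nd\le C\sqrt{dn}\,K^{-3}\log K$, so a union bound disposes of these hypotheses. Those near $-\mathbf 1$ each survive with probability at most $e^{-cn/K^2}$, which again suffices. Hence $\kappa\le(\beta+o(1))k_*$ w.h.p., for every $\beta>1$. ∎

## 3. Arbitrary Subsamples

Could some other structure in the examples, perhaps an arithmetic one, do better than cancellation? In the range (1) it cannot.

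**Theorem 2** *Assume (1), and let $k\sim\beta k_*$ with $0<\beta<1$. Then w.h.p. every subsample of size $k$ has at least $2^{(1-\beta^2-o(1))n}$ consistent hypotheses $w$ with $|\langle w,w^*\rangle|=o(n)$. In particular, $\kappa\ge(1-o(1))k_*$ w.h.p.*

A positive example has density at most $2$ with respect to a uniform vertex. So if an event has probability $p$ for a uniform $k\times n$ sign matrix, the probability that it occurs for some subsample is at most
$$2^k\binom Tk\,p\le\sigma^{-(1+o(1))n}\,p=e^{O(Kn)}p.\tag{7}$$
We must therefore find binary solutions with a failure probability that is superexponentially small in $n$.

We first find a real solution. Its margins are only $o(\sqrt n)$, so independent rounding would destroy it. A second-moment argument shows that a much more accurate rounding exists for a non-negligible set of matrices. By concentration, every subsample is close to one of these. A few reserved coordinates then correct for the difference.

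Fix $\varepsilon>0$ so small that $\gamma=(1+2\varepsilon)\beta^2$ satisfies $\gamma+\varepsilon<1$. In this section put
$$s=\sigma^{1+2\varepsilon},\qquad m=n-\lceil n^{0.9}\rceil.$$
Write the matrix of a subsample as $(A\;\,B)$, where $A$ consists of the first $m$ columns. By (F1) and (7), w.h.p. $\|A\|\le K\sqrt n$ for every subsample.

The first lemma is a standard restricted isometry estimate, with the block decomposition used in [3]. It does not require (1).

**Lemma 4** *Let $G$ consist of $r$ fixed columns of the $T\times n$ sample matrix, where $r\to\infty$. Let $t=\lfloor c_0r/\log T\rfloor\ge1$, where $c_0\le1$ is a small absolute constant. Then w.h.p.*
$$\tfrac r4|a|\le\|G^\top a\|_1\le2r|a|\tag{8}$$
*for every $a$ with at most $t$ nonzero entries, and, for every $a\in\mathbb R^T$,*
$$|a|\le\tfrac4r\|G^\top a\|_1+\tfrac9{\sqrt t}\|a\|_1.\tag{9}$$

*Proof.* For a uniform $t\times r$ sign matrix and a unit vector $a$, the quantity $\|G^\top a\|_1$ is a sum of $r$ independent subgaussian variables with mean in $[3^{-1/2},1]$. It lies in $[r/2,3r/2]$ except with probability $2e^{-cr}$. Take a $1/8$-net of size $17^t$ for each support. The total failure probability is at most $2(34T)^te^{-cr}=o(1)$, and approximation from the nets gives (8).

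Split a general $a$ into blocks $a_0,a_1,\dots$ of $t$ entries, in decreasing order of magnitude. Then $\sum_{i\ge1}|a_i|\le\|a\|_1/\sqrt t$, while (8) gives $|a_0|\le\frac4r\|G^\top a\|_1+8\sum_{i\ge1}|a_i|$. This proves (9). ∎

The next proof separates compressible from incompressible vectors, as in Rudelson and Vershynin [13].

**Lemma 5** *W.h.p., for every subsample there is an $x\in[-\sigma^\varepsilon,\sigma^\varepsilon]^m$ with $Ax=3s\sqrt n\,\mathbf 1$.*

*Proof.* The image of this cube under $A$ has support function $\sigma^\varepsilon\|A^\top a\|_1$. Also $|3s\sqrt n\,\mathbf 1|=3s\sqrt{nk}\le sn$. It therefore suffices to prove that
$$\|A^\top a\|_1\ge\sigma^{1+\varepsilon}n\quad\text{for all unit }a\in\mathbb R^k.$$
The left side is $Kn$-Lipschitz in $a$. Let $a'$ be $a$ with its $\lceil\sqrt n\rceil$ entries of largest magnitude set to zero. If $|a'|\le1/(10K)$, then (8) with $r=m$ gives $\|A^\top a\|_1\ge\frac m4|a-a'|-\frac n{10}\ge\frac n{10}$.

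The remaining unit vectors have a $(\sigma^{1+\varepsilon}/K)$-net, chosen from among themselves, of size at most $(3K/\sigma^{1+\varepsilon})^k=\sigma^{-o(n)}$. Fix $a$ in this net, let $A$ be uniform, and put $h=2K\sigma^{1+\varepsilon}$. Since $\|a'\|_\infty\le n^{-1/4}$, (F2) applied to $a'$ shows that each entry of $A^\top a$ lies in $[-h,h]$ with probability at most $CKh$.

If $\|A^\top a\|_1\le2\sigma^{1+\varepsilon}n$, then at least $m-n/K$ of these independent entries lie in $[-h,h]$. The probability of this is at most
$$2^n(CKh)^{m-n/K}=\sigma^{(1+\varepsilon-o(1))n}.$$
A union bound over the net, followed by (7) and the Lipschitz bound, completes the proof. ∎

For $x\in[-\sigma^\varepsilon,\sigma^\varepsilon]^m$ and $v\in\mathbb B^m$, put $y_v=(v-x)/|v-x|$. Uniformly in $x$ and $v$, we have $|v-x|\sim\sqrt n$ and $\|y_v\|_\infty\le2/\sqrt n$. Call a $k\times m$ sign matrix $A'$ *good for $x$* if $\|A'\|\le K\sqrt n$ and there is a probability measure $\mu$ on $\{v:\|A'y_v\|_\infty\le s\}$ such that
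$$\max_v\mu(v)\le2^{-(1-\gamma-\varepsilon)n},\qquad \|\Sigma\|_F\le2n^{-0.49},\quad\text{where }\Sigma=E_\mu\,y_vy_v^\top.\tag{10}$$
The following is a weighted form of the second-moment calculation for random discrepancy [2, 15].

**Lemma 6** *For large $n$ and every such $x$, a uniform sign matrix is good for $x$ with probability at least $e^{-n}$.*

*Proof.* Let $\nu$ be the product measure on $\mathbb B^m$ with mean $x$. Its atoms are at most $2^{-(1-o(1))n}$. Fix a smooth even function $\phi$ with $1_{[-1/2,1/2]}\le\phi\le1_{[-1,1]}$. With $v,v'\sim\nu$ independent and $q=\langle y_v,y_{v'}\rangle$, define
$$F(v)=\prod_{j=1}^k\phi\bigl((A'y_v)_j/s\bigr),\qquad Z=E_\nu F(v),\qquad Y=E_{\nu\otimes\nu}\bigl[F(v)F(v')\,1\{|q|>n^{-0.49}\}\bigr].$$

For standard normals $g,g'$ with correlation $q$, put
$$p=E\phi(g/s),\qquad R(q)=\max\bigl\{1,\;p^{-2}E[\phi(g/s)\phi(g'/s)]\bigr\}.$$
Then $p$ is of order $s$, so $p^{-k}=2^{(\gamma+o(1))n}$.

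Uniform signs and standard normals share their first three moments. Replacing the entries of one row by normals, one at a time, therefore changes the expectation of that row's factor in $F(v)$, or in $F(v)F(v')$, by $O(s^{-4}/n)$. With $\Lambda=\exp(Cs^{-6})=\exp(n^{o(1)})$, averaging over $A'$ gives
$$EZ\ge p^k/\Lambda,\qquad E[F(v)F(v')]\le\Lambda p^{2k}R(q)^k.$$

Choose $\eta\in(0,1/2)$ with $\gamma+H(\eta)<1$, where $H$ is the binary entropy in bits. If $|q|>1-\eta$, then $v$ is within Hamming distance $\eta n$ of $v'$ or of $-v'$. Since $R\le1/p$, such pairs contribute at most $2^{(\gamma+H(\eta)-1+o(1))n}$ to $E_{\nu\otimes\nu}R(q)^k$. This is exponentially small.

Now suppose $|q|\le1-\eta$. After averaging over signs, the density of $(g,g')$ at $(a,b)$ relative to an independent pair is
$$(1-q^2)^{-1/2}\cosh\Bigl(\frac{qab}{1-q^2}\Bigr)\exp\Bigl(-\frac{q^2(a^2+b^2)}{2(1-q^2)}\Bigr).$$
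For $|a|,|b|\le s$ this is at most $(1-q^2)^{-1/2}$, because $\cosh t\le e^{t^2/2}$ and $s^2\le1-q^2$. Thus $R(q)^k\le e^{kq^2/(2\eta)}\le e^{nq^2/12}$.

Hoeffding's inequality, conditionally on $v'$, gives $\Pr\{|q|\ge t\}\le2e^{-nt^2/3}$. Hence $E_{\nu\otimes\nu}e^{nq^2/6}\le3$. Combining the two ranges of $q$ yields
$$EZ^2\le4\Lambda p^{2k},\qquad EY\le4\Lambda p^{2k}\exp(-n^{0.02}/12).$$

By the Paley–Zygmund inequality, $Z\ge p^k/(2\Lambda)$ with probability at least $1/(16\Lambda^3)$. By Markov's inequality and (F1), the events $Y>p^{2k}/(4\Lambda^2n)$ and $\|A'\|>K\sqrt n$ have probability $o(\Lambda^{-3})$. So with probability at least $e^{-n}$ the first event occurs and the other two do not.

In that case take $\mu=F\nu/Z$. Its atoms are at most $2^{-(1-\gamma-o(1))n}$, and
$$\|\Sigma\|_F^2=E_{\mu\otimes\mu}\,q^2\le n^{-0.98}+Y/Z^2\le2n^{-0.98}.\qquad∎$$

*Proof of Theorem 2.* Apply (F3) and Lemma 6 with $\rho=n^{3/2}\log n$. The resulting failure probability is at most $\exp(n-\frac14Kn\log^2n)$. This survives both (7) and a union bound over the $e^{O(n\log n)}$ points $x$ of the grid $n^{-1}\mathbb Z^m\cap[-\sigma^\varepsilon,\sigma^\varepsilon]^m$. Hence w.h.p., for every subsample and every grid point $x$, the matrix $A$ differs in at most $\rho$ entries from a matrix that is good for $x$.

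Assume this event, the bound $\|A\|\le K\sqrt n$, and the conclusions of Lemmas 4 and 5. Fix a subsample. Round the vector of Lemma 5 towards zero to a grid point $x$; each entry of $Ax$ changes by at most $1$. Take the corresponding good matrix $A'$ and measure $\mu$, and put $\Delta=A-A'$. Then $\|\Delta\|\le2K\sqrt n$ and $\|\Delta\|_F\le2\sqrt\rho$. By (10),
$$E_\mu|\Delta(v-x)|^2\le2n\operatorname{tr}(\Delta^\top\Delta\,\Sigma)\le2n\|\Delta\|\,\|\Delta\|_F\|\Sigma\|_F\le n^{1.76+o(1)}.$$
Similarly $E_\mu\langle v-x,\mathbf 1\rangle^2\le2n^2\|\Sigma\|\le4n^{1.51}$. So on a set of $\mu$-measure at least $1/2$,
$$|\Delta(v-x)|\le n^{0.89},\qquad|\langle v,\mathbf 1\rangle|\le\sigma^\varepsilon n+n^{0.8}.$$
By (10), this set has at least $\frac12\,2^{(1-\gamma-\varepsilon)n}$ elements.

It remains to extend each such $v$ to a consistent hypothesis. Put $\zeta=\Delta(v-x)$. Entry by entry,
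$$Av=Ax+A'(v-x)+\zeta\ \ge\ s\sqrt n\,\mathbf 1+\zeta.$$
Inequality (9) for the last $n-m$ columns gives, for all $a\in\mathbb R^k$,
$$|\langle a,\zeta\rangle|\le n^{0.89}|a|\le\|B^\top a\|_1+n^{0.45}\|a\|_1.$$
The right side is the support function of $B[-1,1]^{n-m}+[-n^{0.45},n^{0.45}]^k$. Hence some $z\in[-1,1]^{n-m}$ satisfies $\|Bz+\zeta\|_\infty\le n^{0.45}$.

Round the coordinates of $z$ independently to signs, preserving their means. By Hoeffding's inequality, some outcome $\tilde v$ has $\|B(\tilde v-z)\|_\infty\le n^{0.46}$. For $w=(v,\tilde v)$, every example in the subsample then has inner product at least $s\sqrt n-2n^{0.46}$ with $w$. This is positive because $s=n^{-o(1)}$. Also $|\langle w,\mathbf 1\rangle|=o(n)$. Distinct $v$ give distinct $w$, and $\varepsilon$ is arbitrary. ∎

## 4. Very Large Samples

Some upper bound on $T$ is needed in (1). In a sufficiently large sample the cancellation can be made exact, and a prescribed example can be synthesised as a sum of random ones. The next theorem shows that $\kappa=o(k_*)$ once $\log T$ is much larger than $\log^4n$.

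**Theorem 3** *If $\log^2n\le\log T\le n$, then w.h.p.*
$$\frac{cn}{\log T}\le\kappa\le\frac{Cn\log^2n}{\log T}.$$

We use the spread lemma [1, 6] in the form of [12, Theorem 1.2]. Let $\mathcal A$ be a random subset of a finite set, of size at most $j$, where $j\ge2$. Suppose $R>1$ and $\Pr\{S\subseteq\mathcal A\}\le R^{-|S|}$ for every $S$. If elements are retained independently with probability $p\ge C(\log j)/R$, then with probability at least $0.9$ the retained set contains a possible value of $\mathcal A$.

*Proof.* For the lower bound, let $U$ be any subsample of size $1\le k\le c_0n/\log T$. By (8) with $r=n$, and the support function argument of Lemma 5, there is an $x\in[-\frac12,\frac12]^n$ with $Ux=\frac n{8\sqrt k}\mathbf 1$. An independent rounding of $x$ is inconsistent with probability at most $ke^{-n/(128k)}=o(1)$. It equals $\mathbf 1$ with probability at most $(3/4)^n$. Hence $U$ is not a certificate.

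For the upper bound, let $m$ now be the even member of $\{n-1,n\}$. Let $\mathcal E$ be the set of vectors in $\mathbb B^m$ with sum zero. W.h.p. at least $cT/\sqrt n$ examples have their first $m$ coordinates in $\mathcal E$, and these prefixes are independent and uniform on $\mathcal E$. If $w$ is consistent on such an example, then the inner product of the two prefixes is an even integer that is at least $-1$. It is therefore nonnegative.

*Synthesising a fixed $b\in\mathcal E$.* Let $j$ be the least even integer that is at least $6n\log n/\log T$. Let $P_i$ be the law of a sum of $i$ independent uniform elements of $\mathcal E$. The characteristic function of $P_1$ is real, so Fourier inversion and Hölder's inequality give
$$\max P_i\le P_j(0)^{i/j}\qquad(0\le i\le j).$$
In particular $P_j(0)=\max P_j\ge(j+1)^{-n}$. By permutation symmetry $P_{j-1}$ is constant on $\mathcal E$, which implies $P_{j-1}(b)=P_j(0)$.

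Condition $j-1$ independent elements of $\mathcal E$ on having sum $b$. Any $i\ge1$ of them then have density, relative to the uniform law, at most
$$P_j(0)^{-(i+1)/j}\le(j+1)^{2ni/j}\le T^{i/3}.$$
Viewed as a subset of $[j-1]\times\mathcal E$, the conditioned sequence satisfies the hypothesis of the spread lemma with $R=|\mathcal E|\,T^{-1/3}$.

Take a Poisson number of prefixes, with mean $nT^{1/2}$, and tag each with a uniform index in $[j-1]$. This retains the elements of $[j-1]\times\mathcal E$ independently, each with probability at least $T^{1/2}/|\mathcal E|$. So with probability at least $0.9$, the vector $b$ is a sum of $j-1$ of these prefixes. W.h.p. the sample is large enough for $n$ independent trials. Thus any prescribed $O(\log n)$ members of $\mathcal E$ can all be synthesised w.h.p.

*Choosing what to synthesise.* We use the classical doubling test for whether $m$ coins have equal weight (see [9]). For each $i\ge0$ with $2^i<m$, put $d_i=\min(2^i,m-2^i)$. Let $a_i$ equal $+1$ on coordinates $1,\dots,d_i$, equal $-1$ on coordinates $2^i+1,\dots,2^i+d_i$, and vanish elsewhere. By induction on $i$, a sign vector orthogonal to all the $a_i$ is constant.

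Each of $\pm a_i$ is the average of two members of $\mathcal E$: fill its zeros with a zero-sum pattern of signs, and then with the opposite pattern. Synthesising all these vectors uses $O(j\log n)$ examples, and forces the prefix of every consistent hypothesis to be constant. At most three wrong hypotheses remain. By (6), w.h.p. each is eliminated by one further example. ∎

The factor $\log^2n$ in Theorem 3 remains open. Our upper bounds also prove existence only: we do not know whether a certificate of size $O(k_*)$ can be found in polynomial time, even when $w^*$ is given.
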